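# Absolute Retracts and Convexity up to Homeomorphism for the Solution Sets of Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wang proved that four solution sets of a generalized vector equilibrium problem on a compact convex set are arcwise connected, under assumptions of continuity, cone-convexity and strictly natural quasi cone-concavity. They left the case of the efficient solution set open. We show that, under their hypotheses, all five sets are absolute retracts, hence contractible and locally contractible. Suppose in addition that no linearly scalarized problem has a unique solution, which is an open and dense condition in their class when the feasible set is not a point. Then the weakly efficient solution set is homeomorphic to the feasible set, and a single homeomorphism makes all five sets convex. In finite dimensions, the weakly efficient solution set is then the image of a ball under a Lipschitz homeomorphism of the whole space. Under a Slater condition, strict concavity can be relaxed, so the results also cover approximate solutions of cone-concave problems.

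**Keywords:** generalized vector equilibrium problem; efficient solution; absolute retract; homeomorphism; natural quasi cone-concavity

**MSC:** 49J40; 90C29; 54C55; 57N20

## 1. Introduction

Let $K$ be a nonempty compact convex set in a Banach space $X$, and let $Y$ be a normed space ordered by a cone $C$. Given a multi-valued mapping $F:K\times K\to 2^Y$, the generalized vector equilibrium problem (GVEP) asks for $\bar x\in K$ with
$$F(\bar x,y)\cap(-\Omega)=\emptyset\qquad\text{for all }y\in K .$$
The choices $\Omega=\operatorname{int}C$ and $\Omega=C\setminus\{0\}$ give the weakly efficient solution set $W$ and the efficient solution set $E$. Three notions of proper efficiency give the sets $G$, $H$ and $S$ of globally efficient, Henig efficient and superefficient solutions. Vector optimization problems and vector variational inequalities are special cases [1].

Work on the topology of these sets has concentrated on connectedness. Gong [2,3] developed linear scalarization for this purpose, and Gong and Yao [4] reached the efficient solution set by a density argument. Chen et al. [5] treated approximate solutions. Han and Huang [6,7] obtained connectedness for multi-valued equilibrium and quasi-equilibrium problems. Path connectedness was proved for symmetric problems by Zhong et al. [8] and for a class of strong problems by Xu and Zhang [9]. The closest result is due to Li and Wang [10], who proved that $W$, $G$, $H$ and $S$ are arcwise connected under the hypotheses labeled (LW) in Section 2. They posed the arcwise connectedness of $E$ as an open problem.

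More is known for optimization problems. Contractibility was proved for efficient point sets by Luc [11] and for solution sets in set optimization by Chen and Han [12]. Hamada et al. [13] showed that the Pareto set of a smooth strongly convex problem is diffeomorphic to a simplex under a rank condition. Recently, Hieu [14] proved path connectedness of nonempty weak Pareto sets for convex polynomial data without boundedness. These arguments use an objective mapping, which (GVEP) does not have. We know of no earlier determination of the homotopy type or homeomorphism type of the solution sets in the setting of [10].

This paper proves the following, where $G$ and $H$ require a base of $C$ and $S$ requires a bounded base, as in [10].

* Under (LW), all five sets are absolute retracts (Theorem 1 and Corollary 1). This solves the problem of Li and Wang and strengthens each of their three theorems.
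* Under (LW) and a Slater condition, $W$ is homeomorphic to $K$, and one homeomorphism carries all five sets onto convex sets (Theorems 2 and 3). Here strict concavity can be weakened to a semistrict version that includes ordinary cone-concavity.

The Slater condition is open and dense within (LW). It fails when $0\in F(x,x)$ for all $x$, but it always holds for the associated problems of $\varepsilon$-approximate solutions (Corollary 2).

The scalarization and the lower semicontinuity of the scalarized solution mapping follow [3,6,10]. The retraction uses partitions of unity in the manner of Dugundji [15]. For Theorem 2, we remove finitely many small slices from a base of the dual cone, a device from the theory of dentability (compare Namioka and Asplund [16]). The main step shows that each removal changes the corresponding set of solutions only by a homeomorphism.

Section 2 fixes the notation and recalls the tools. Section 3 contains the results and two examples, and Section 4 concludes.

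## 2. Preliminaries

Throughout, $Y\neq\{0\}$ is a real normed space with open unit ball $U_Y$, and $C\subseteq Y$ is a closed convex pointed cone with a fixed point $e\in\operatorname{int}C$. Let $C^*$ be the dual cone. Every $f\in C^*\setminus\{0\}$ is positive on $\operatorname{int}C$. The set
$$\Delta=\{f\in C^*: f(e)=1\}$$
is nonempty, convex and norm bounded. We give it the weak\* topology, in which it is compact. For $f\in\Delta$ and $\Sigma\subseteq\Delta$, put
$$Q(f)=\{x\in K: f(F(x,K))\subseteq\mathbb R_+\},\qquad Q(\Sigma)=\bigcup_{f\in\Sigma}Q(f).$$

A *base* of $C$ is a convex set $B$ with $C=\operatorname{cone}(B)$ and $0\notin\operatorname{cl}B$. For $0<\rho<\operatorname{dist}(0,B)$, the cone $C_\rho=\operatorname{cone}(B+\rho U_Y)$ is convex and pointed, and $C\setminus\{0\}\subseteq\operatorname{int}C_\rho$.

**Definition 1** ([3,6,10]). A point $x\in K$ belongs to

(i) $G$ if $F(x,K)\cap(-P\setminus\{0\})=\emptyset$ for some convex pointed cone $P$ with $C\setminus\{0\}\subseteq\operatorname{int}P$;

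(ii) $H$ if $F(x,K)\cap(-\operatorname{int}C_\rho)=\emptyset$ for some $\rho$ as above;

(iii) $S$ if, for each neighborhood $V$ of $0$, some neighborhood $U$ of $0$ satisfies $\operatorname{cone}(F(x,K))\cap(U-C)\subseteq V$.

Every statement about $G$ or $H$ presupposes a base, and every statement about $S$ presupposes a bounded base. No base is needed for $W$ or $E$.

**Definition 2.** Let $M:K\to2^Y$, and write $x_t=tx_1+(1-t)x_2$. The mapping $M$ is *natural quasi $C$-concave* if, for all $x_1\ne x_2$ in $K$ and $t\in(0,1)$, there is $\gamma\in[0,1]$ with
$$M(x_t)\subseteq\gamma M(x_1)+(1-\gamma)M(x_2)+C. \tag{1}$$
It is called

(i) *semistrictly* natural quasi $C$-concave if one can always take $\gamma\in(0,1)$;

(ii) *strictly* natural quasi $C$-concave if one can always replace $C$ by $\operatorname{int}C$ in (1);

(iii) *$C$-concave* if one can always take $\gamma=t$.

*Natural quasi $C$-convexity* is defined by replacing (1) with $\gamma M(x_1)+(1-\gamma)M(x_2)\subseteq M(x_t)+C$. For brevity, we call $F$ *semistrict*, *strict* or *concave* if every $F(\cdot,y)$ has property (i), (ii) or (iii), respectively.

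**Remark 1.** Clearly (iii) implies (i). For compact values, (ii) also implies (i). Indeed, by compactness there is $\delta>0$ such that (1) holds with $\delta e+C$ in place of $C$. If $\gamma'\in(0,1)$ is close enough to $\gamma$, then $\delta e+(\gamma-\gamma')(z_1-z_2)\in C$ for all $z_i\in M(x_i)$. Hence (1) holds with $\gamma'$.

We use the following assumptions.

* **(A1)** $F$ is upper and lower semicontinuous on $K\times K$, with nonempty compact values.
* **(A2)** $F(x,K)+C$ is convex for every $x\in K$.
* **(A3)** $F(\cdot,y)$ is natural quasi $C$-concave for every $y\in K$.
* **(A4)** $Q(f)\neq\emptyset$ for every $f\in\Delta$.

The hypotheses of Li and Wang are:

* **(LW)** (A1) and (A2) hold, $F$ is strict, and, for every $x\in K$, $F(x,x)\subseteq C$ and $F(x,\cdot)$ is natural quasi $C$-convex.

**Remark 2.** By [10, Lemma 5], (A1) and the last two conditions in (LW) imply (A4). Thus (LW) implies (A1)–(A4) and semistrictness. Strictness also forces $\operatorname{int}C\ne\emptyset$ unless $K$ is a point, so our assumption on $C$ excludes no nontrivial case of [10].

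A nonempty metric space $A$ is an *absolute retract* (AR) if every continuous map from a closed subset of a metric space into $A$ extends continuously to the whole space. An AR is contractible and locally contractible, and in particular arcwise connected. Nonempty convex subsets of normed spaces are ARs [15].

**Lemma 1** (Browder's selection argument [17]). *Let $\Lambda$ be a paracompact Hausdorff space and $L$ a convex set in a topological vector space. Suppose that $P:\Lambda\to2^L$ has nonempty convex values and that $\{\lambda:l\in P(\lambda)\}$ is open for each $l\in L$. Then $P$ has a continuous selection.*

Indeed, one takes $\sum_l\beta_l(\lambda)\,l$, where $(\beta_l)$ is a locally finite partition of unity subordinate to these open sets.

A closed subset $Z$ of a compact metric space $A$ is a *Z-set* if the identity of $A$ is a uniform limit of continuous maps $A\to A\setminus Z$. The following results are also presented in [21].

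**Lemma 2.**

(i) (Keller [18]) *Every infinite-dimensional compact convex subset of $\ell^2$ is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.*

(ii) (Toruńczyk [19]) *A compact AR is homeomorphic to the Hilbert cube if it has pairs of continuous self-maps with disjoint images that are arbitrarily uniformly close to the identity.*

(iii) (Anderson [20]) *Every homeomorphism between Z-sets of two Hilbert cubes extends to a homeomorphism between the cubes.*

**Remark 3.** Countably many norm-one functionals $x_j^*$ separate the points of $K$. The map $x\mapsto(2^{-j}x_j^*(x))_j$ is then an affine homeomorphism of $K$ onto a subset of $\ell^2$. In topological statements we may therefore assume that $K\subseteq\ell^2$.

## 3. Topological Type of the Solution Sets

**Assumptions (A1)–(A3) are in force throughout this section.** Define
$$g(x,f)=\min_{y\in K}\ \min_{z\in F(x,y)}f(z),\qquad m(x)=\max_{f\in\Delta}g(x,f),\qquad W^+=\{x\in K:m(x)>0\}.$$
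Thus $Q(f)=\{x\in K:g(x,f)\ge0\}$. We call $f\in\Delta$ *regular* if $g(x,f)>0$ for some $x\in K$. The *Slater condition* means that every $f\in\Delta$ is regular. It implies (A4).

**Lemma 3.**

(i) *The functions $g$ and $m$ are continuous, and $g(x,\cdot)$ is concave.*

(ii) *For $x_1,x_2\in K$, $t\in(0,1)$ and $f\in\Delta$, there is $\gamma\in[0,1]$ with*
$$g(x_t,f)\ge\gamma g(x_1,f)+(1-\gamma)g(x_2,f). \tag{2}$$
*One can take $\gamma\in(0,1)$ if $F$ is semistrict, and $\gamma=t$ if $F$ is concave. The inequality can be taken strict if $F$ is strict and $x_1\neq x_2$.*

(iii) *$W=Q(\Delta)=\{x\in K:m(x)\ge0\}$.*

**Proof.** (i) Since $\Delta$ is norm bounded, $(f,z)\mapsto f(z)$ is continuous on $\Delta\times Y$. Berge's maximum theorem gives the continuity of $g$ and $m$. A minimum of linear functions is concave.

(ii) The case $x_1=x_2$ is trivial. Otherwise, choose $y\in K$ and $z\in F(x_t,y)$ with $f(z)=g(x_t,f)$, decompose $z$ by (1), and apply $f$.

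(iii) This is the usual scalarization [3,6]. Each $f\in\Delta$ is negative on $-\operatorname{int}C$, so $Q(f)\subseteq W$. If $x\in W$, the convex set $F(x,K)+C$ misses $-\operatorname{int}C$. A separating functional, normalized at $e$, is an $f\in\Delta$ with $x\in Q(f)$. ∎

In particular, $Q$ has a compact graph and convex values. So $Q$ is upper semicontinuous, and $Q(\Sigma)$ is compact for compact $\Sigma$. If $F$ is semistrict, (2) gives
$$g(x_1,f)>0,\quad g(x_2,f)\ge0,\quad 0<t<1\quad\Longrightarrow\quad g(x_t,f)>0. \tag{3}$$

Call a set $A$ *intermediate* if $Q(D)\subseteq A\subseteq W$ for some dense convex set $D\subseteq\Delta$.

**Lemma 4.** *The sets $W,E,G,H,S$ are intermediate. Every intermediate set contains $W^+$.*

**Proof.** If $x\in W^+$, the nonempty open set $\{f:g(x,f)>0\}$ meets every dense $D$. This proves the second assertion. For $W$, take $D=\Delta$.

The inclusions $G\cup H\subseteq E\subseteq W$ follow from the definitions. Also $S\subseteq E$, because a point of $F(x,K)\cap(-C\setminus\{0\})$ spans a ray lying in $\operatorname{cone}(F(x,K))\cap(U-C)$ for every $U$. It remains to find the sets $D$.

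*The set $E$.* We apply the classical series construction of strictly positive functionals to the range of $F$. The set $F(K\times K)$ is compact, so
$$J=F(K\times K)\cap(-C\setminus\{0\})$$
is a separable metric space. As $C$ is closed and pointed, each $z\in J$ satisfies $f(z)<0$ for some $f\in\Delta$. By the Lindelöf property, there is a sequence $(f_j)_{j\ge1}$ in $\Delta$ such that the sets $\{f_j<0\}$ cover $J$. All members of $\Delta$ are nonpositive on $J$. Hence $f_0=\sum_j2^{-j}f_j$ belongs to the convex set
$$D_E=\{f\in\Delta:f<0\text{ on }J\}.$$
This set contains $(1-t)f+tf_0$ for all $f\in\Delta$ and $t\in(0,1]$, so it is dense. Clearly $Q(D_E)\subseteq E$.

*The sets $G,H,S$.* Let $D_B=\{f\in\Delta:\inf f(B)>0\}$. It is nonempty by separation, and it is convex and dense for the same reason as $D_E$. Let $f\in D_B$, $\tau=\inf f(B)$ and $x\in Q(f)$. If $0<\rho<\tau/\|f\|$, then $f>0$ on $C_\rho\setminus\{0\}$, so $x\in G\cap H$.

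Suppose that $B$ is bounded in norm by $\beta$. Let $z=u-\lambda b\in\operatorname{cone}(F(x,K))$ with $\lambda\ge0$ and $b\in B$. Then $0\le f(z)\le\|f\|\|u\|-\lambda\tau$. Therefore $\|z\|\le(1+\beta\|f\|/\tau)\|u\|$, which shows that $x\in S$. ∎

**Lemma 5.** *Suppose that $F$ is semistrict and that, for each $f\in\Delta$, either $f$ is regular or $Q(f)$ is a singleton. Let $D\subseteq\Delta$ be dense and convex, and put $O=(K\times[0,1])\setminus(W\times\{0\})$. There are continuous maps $R:K\times[0,1]\to W$ and $\varphi:O\to D$ such that*
$$R(x,0)=x\quad(x\in W),\qquad R(x,t)\in Q(\varphi(x,t))\quad((x,t)\in O).$$

**Proof.** We first show that $Q$ is lower semicontinuous at each $f$. Its values are nonempty, so this follows from upper semicontinuity when $Q(f)$ is a singleton. If $f$ is regular, (3) shows that every neighborhood of a point of $Q(f)$ contains some $x'$ with $g(x',f)>0$. Then $x'\in Q(f')$ for all $f'$ near $f$.

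Assume $K\subseteq\ell^2$, and let $\pi(x,f)$ be the unique point of $Q(f)$ nearest to $x$. By Berge's theorem, $\pi$ is continuous on $K\times\Delta$.

On the relatively open set $O$, the function $\delta(x,t)=t+\operatorname{dist}(x,W)$ is positive. The sets
$$P(x,t)=\{f\in D: g(x,f)>m(x)-\delta(x,t)\}$$
are nonempty by density and convex by Lemma 3(i). For fixed $f$, the defining inequality is an open condition on $(x,t)$. Lemma 1 gives a continuous selection $\varphi$. Set $R(x,t)=\pi(x,\varphi(x,t))$ on $O$, and $R(x,0)=x$ for $x\in W$.

It remains to check continuity at $(x_0,0)$ with $x_0\in W$. Let a net $(x_\alpha,t_\alpha)$ in $O$ converge to this point. Every subnet has a further subnet along which $\varphi(x_\alpha,t_\alpha)$ converges to some $f\in\Delta$. The definition of $P$ gives $g(x_0,f)\ge m(x_0)\ge0$. Along that subnet, $R(x_\alpha,t_\alpha)\to\pi(x_0,f)=x_0$. Hence the whole net $R(x_\alpha,t_\alpha)$ converges to $x_0$. ∎

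In Lemmas 6–8 we assume the Slater condition and $1\le n=\dim K<\infty$. We identify the affine hull $\operatorname{aff}K$ with Euclidean $\mathbb R^n$ and take interiors there. The letter $\theta$ denotes a unit vector, and
$$Q^\circ(\Sigma)=\bigcup_{f\in\Sigma}\operatorname{int}Q(f).$$

Call $\Sigma\subseteq\Delta$ *small* if there are $\eta>0$ and a closed ball in $K$, with center $c$ and radius $\rho>0$, such that $g(x,f)\ge\eta$ for all $x$ in the ball and all $f\in\Sigma$. Subsets of small sets are small. Every $f\in\Delta$ has a small open neighborhood, because $f$ is regular, $g$ is continuous and $\operatorname{int}K$ is dense in $K$.

**Lemma 6.** *There are nonempty compact convex sets $\Delta=\Delta_0\supseteq\dots\supseteq\Delta_k$, weak\* continuous linear functionals $\ell_i$ and numbers $\alpha_i$ such that $\Delta_k$ is small and, for $1\le i\le k$,*
$$\Delta_i=\Delta_{i-1}\cap\{\ell_i\le\alpha_i\},\qquad \Sigma_i:=\Delta_{i-1}\cap\{\ell_i\ge\alpha_i\}\ \text{ is nonempty and small.}$$

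**Proof.** A *cut* replaces a set $\Delta'$ by $\Delta'\cap\{\ell\le\alpha\}$, provided that $\Delta'\cap\{\ell\ge\alpha\}$ is small. Let $\mathcal C$ be the family of all sets, possibly empty, obtained from $\Delta$ by finitely many cuts. Its members are compact and convex. It is closed under finite intersections, because two sequences of cuts can be performed one after the other.

Suppose that $\Delta_\infty=\bigcap\mathcal C$ is nonempty. Take an extreme point $f_0$ of $\Delta_\infty$ and a small open neighborhood $N$ of $f_0$. By Milman's converse to the Krein–Milman theorem, the extreme points of the closed convex hull of $\Delta_\infty\setminus N$ lie in $\Delta_\infty\setminus N$. So this hull does not contain $f_0$. Choose $\ell$ and $\alpha$ with $\ell(f_0)>\alpha$ and $\ell<\alpha$ on $\Delta_\infty\setminus N$. If that set is empty, take $\ell=0$ and $\alpha=-1$.

The compact set $(\Delta\setminus N)\cap\{\ell\ge\alpha\}$ misses $\Delta_\infty$, so it misses some $\Delta'\in\mathcal C$. Thus $\Delta'\cap\{\ell\ge\alpha\}\subseteq N$ is small. Then $\Delta'\cap\{\ell\le\alpha\}$ is a member of $\mathcal C$ that omits $f_0$, a contradiction.

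Hence $\Delta_\infty=\emptyset$, and compactness gives $\emptyset\in\mathcal C$. In a sequence of cuts ending with $\emptyset$, the last nonempty set is small. Stop at that set and discard the cuts that change nothing. ∎

**Lemma 7.** *Let $\Sigma$ be nonempty, compact and small, with center $c$ and radius $\rho$. There is a Lipschitz function $r_\Sigma\ge\rho$ on the unit sphere such that*
$$Q(\Sigma)=\{c+r\theta:0\le r\le r_\Sigma(\theta)\},\qquad Q^\circ(\Sigma)=\{c+r\theta:0\le r<r_\Sigma(\theta)\}.$$

**Proof.** Take $c=0$. For $f\in\Sigma$, the Minkowski functional $p_f$ of $Q(f)$ is sublinear and satisfies $|x|/\operatorname{diam}K\le p_f(x)\le|x|/\rho$. So it is $1/\rho$-Lipschitz. The positively homogeneous function $p=\inf_{f\in\Sigma}p_f$ has the same bounds and the same Lipschitz constant, and
$$\{p<1\}=Q^\circ(\Sigma)\subseteq Q(\Sigma)\subseteq\{p\le1\}.$$
Since $Q(\Sigma)$ is closed, the last inclusion is an equality. Put $r_\Sigma(\theta)=1/p(\theta)$. ∎

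We shall also consider the following condition.

* **(L)** $F$ is concave, and the mappings $F(\cdot,y)$ are Lipschitz for the Hausdorff distance, with a constant independent of $y$.

**Lemma 8.** *In the notation of Lemma 6, for each $i$ there is a Lipschitz homeomorphism $\Psi_i$ of $\mathbb R^n$ with*
$$\Psi_i(Q(\Delta_i))=Q(\Delta_{i-1}),\qquad \Psi_i(\operatorname{int}Q(\Delta_i))\subseteq\operatorname{int}Q(\Delta_i)\cup Q^\circ(\Sigma_i). \tag{4}$$
*Under (L), its inverse is also Lipschitz.*

**Proof.** *Step 1: the overlap.* Put $T=Q(\Delta_i)$, $V=Q(\Sigma_i)$ and $V_0=Q(\Delta_i\cap\Sigma_i)$. Every segment from $\Delta_i$ to $\Sigma_i$ meets $\Delta_i\cap\Sigma_i$, which is therefore nonempty. Since $g(x,\cdot)$ is concave, we obtain
$$T\cup V=Q(\Delta_{i-1}),\qquad T\cap V=V_0. \tag{5}$$
Let $c=0$, $\rho$ and $\eta$ witness that $\Sigma_i$ is small. Lemma 7, with this center, gives radial functions $a\le b$ for $V_0$ and $V$. Define the Lipschitz functions
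$$s(\theta)=b(\theta)-a(\theta),\qquad d(\theta)=\operatorname{dist}(b(\theta)\theta,T).$$
By (5), $d(\theta)>0$ if and only if $s(\theta)>0$. We now omit the argument $\theta$.

*Step 2: the map.* Let $\Psi$ be the identity on each ray with $s=0$. On a ray with $s>0$, let $\Psi$ map $[0,a]$ onto $[0,b]$ and $[a,b+d]$ onto $[b,b+d]$ by increasing affine maps, and let it fix $[b+d,\infty)$. Then $\Psi$ is a bijection of $\mathbb R^n$. Explicitly,
$$\Psi(r\theta)=(r+\mu)\theta,\qquad \mu=\min\{rs/a,\ \chi(s,s+d,(r-a)_+)\}, \tag{6}$$
$$\Psi^{-1}(r\theta)=(r-\nu)\theta,\qquad \nu=\min\{rs/b,\ \chi(s,d,(r-b)_+)\}, \tag{7}$$
where $\chi(s,q,w)=s(1-w/q)_+$ for $q>0$, and $\chi(0,0,w)=0$.

For $\kappa\ge1$, the function $\chi$ is Lipschitz on the convex cone $\{0\le s\le\kappa q,\ w\ge0\}$. Indeed, it is continuous there and vanishes for $w\ge q$, while for $w<q$ its partial derivatives are bounded in absolute value by $\kappa$.

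Taking $\kappa=1$, we see from (6) that $\Psi$ is Lipschitz on each bounded annulus $\rho\le|x|\le\rho'$. It is the identity for large $|x|$. On $|x|\le\rho$ it has the form $\lambda(x/|x|)x$ with $\lambda$ Lipschitz. Every map of this form is Lipschitz, because
$$|x|\,\Bigl|\frac{x}{|x|}-\frac{x'}{|x'|}\Bigr|\le2|x-x'|. \tag{8}$$
Thus $\Psi$ is a Lipschitz bijection that is the identity outside a bounded set. It is therefore a homeomorphism.

*Step 3: proof of (4).* By construction, $\Psi(V_0)=V$. If $r\theta\in T\setminus V_0$, then $r>b$ by (5), and $r-b\ge d$ by the definition of $d$. So $\Psi$ fixes $T\setminus V_0$ pointwise, and $\Psi(T)=T\cup V$.

Now let $x=r\theta\in\operatorname{int}T$ with $\Psi(x)\ne x$. Then $x\in V_0$ and $s>0$. The points $r'\theta$ with $a<r'\le b$ lie outside $T$ by (5), so $r<a$. Hence $|\Psi(x)|<b$, and $\Psi(x)\in Q^\circ(\Sigma_i)$ by Lemma 7. This proves (4) with $\Psi_i=\Psi$.

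*Step 4: the inverse.* Under (L), the functions $g(\cdot,f)$ are concave and have a common Lipschitz constant $L$. Fix $\theta$ and put $x=b\theta$. There are $f'\in\Delta_i$ with $\operatorname{dist}(x,Q(f'))=d$ and $f''\in\Sigma_i$ with $x\in Q(f'')$. Choose $f\in[f',f'']\cap\Delta_i\cap\Sigma_i$. Since $g(x,f')\ge-Ld$ and $g(x,f'')\ge0$, we have $g(x,f)\ge-Ld$.

Also $g(0,f)\ge\eta$. Concavity gives $g(\lambda x,f)\ge0$ for $\lambda=\eta/(\eta+Ld)$. Hence $a\ge\lambda b$, and
$$s\le(1-\lambda)b\le \frac{L\operatorname{diam}K}{\eta}\,d .$$
The argument of Step 2 now applies to (7), with $\kappa=\max\{1,L\operatorname{diam}K/\eta\}$. ∎

We can now prove the main results. By Lemma 4, each assertion about intermediate sets applies to $W$, $E$, $G$, $H$ and $S$.

**Theorem 1.** *Assume (A1) and (A2), and let $F$ be semistrict. Suppose that, for each $f\in\Delta$, either $f$ is regular or $Q(f)$ is a singleton. Then $W$ is a retract of $K$, and every intermediate set is an absolute retract that is dense in $W$.*

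**Proof.** Let $Q(D)\subseteq A\subseteq W$ with $D$ dense and convex, and take $R$ from Lemma 5. The map $R(\cdot,0)$ retracts $K$ onto $W$. For $x\in W$, the points $R(x,t)\in A$ tend to $x$ as $t\downarrow0$, so $A$ is dense in $W$.

Let $\Lambda_0$ be a nonempty closed subset of a metric space $\Lambda$, and let $u:\Lambda_0\to A$ be continuous. Since $K$ is an AR, $u$ has a continuous extension $\bar u:\Lambda\to K$. The continuous map
$$\lambda\longmapsto R\bigl(\bar u(\lambda),\min\{1,\operatorname{dist}(\lambda,\Lambda_0)\}\bigr)$$
equals $u$ on $\Lambda_0$ and takes values in $Q(D)\subseteq A$ elsewhere. ∎

**Theorem 2.** *Assume (A1)–(A3) and the Slater condition, and let $n=\dim K<\infty$. There is a Lipschitz homeomorphism $\Phi:\mathbb R^n\to\operatorname{aff}K$ with the following properties.*

(i) *$\Phi$ maps the closed Euclidean unit ball onto $W$. In particular, $W$ is homeomorphic to $K$.*

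(ii) *If $F$ is semistrict, then $\Phi^{-1}(A)$ is convex for every intermediate set $A$. Hence any two points of $A$ are joined in $A$ by an arc of length at most $2\operatorname{Lip}(\Phi)$.*

(iii) *Under (L), $\Phi$ is bi-Lipschitz.*

**Proof.** The case $n=0$ is trivial, so let $n\ge1$. Take the sets of Lemma 6, and let $c$ be a center for the small set $\Delta_k$. By Lemma 7 and (8), the map
$$\Phi_0(r\theta)=c+r\,r_{\Delta_k}(\theta)\,\theta$$
is bi-Lipschitz. It maps the closed unit ball onto $Q(\Delta_k)$ and the open unit ball onto $Q^\circ(\Delta_k)$. Put
$$\Phi=\Psi_1\circ\dots\circ\Psi_k\circ\Phi_0 .$$
Lemmas 8 and 3(iii) give (i) and (iii).

For (ii), note that $\operatorname{int}Q(\Delta_k)=Q^\circ(\Delta_k)$. Homeomorphisms of $\mathbb R^n$ preserve interiors, so (4) and downward induction give $\operatorname{int}W=Q^\circ(\Delta)$.

Let $x\in\operatorname{int}Q(f)$, and choose $x_1$ with $g(x_1,f)>0$. Then $x=tx_1+(1-t)x_2$ for some $x_2\in Q(f)$ and $t\in(0,1)$. By (3), $x\in W^+$. Lemma 4 now yields $\operatorname{int}W\subseteq A\subseteq W$. Thus $\Phi^{-1}(A)$ lies between the open and the closed Euclidean unit balls, and every such set is convex. ∎

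**Theorem 3.** *Assume (A1), (A2) and the Slater condition. Let $F$ be semistrict and $K$ infinite-dimensional. Then $W$ is homeomorphic to $K$. Moreover, there is a homeomorphism of $W$ onto a compact convex subset of a Hilbert space that maps every intermediate set onto a convex set.*

**Proof.** Assume $K\subseteq\ell^2$. By Theorem 1, $W$ is a compact AR. The sets $\{x:g(x,f)>0\}$ are nonempty, and they are convex by (2). Lemma 1 gives a continuous map $c:\Delta\to K$ with $g(c(f),f)>0$. Take $R$ and $\varphi$ from Lemma 5 with $D=\Delta$, and set
$$j_t(x)=t\,c(\varphi(x,t))+(1-t)R(x,t)\qquad(x\in W,\ 0<t<1).$$
By (3), $j_t(W)\subseteq W^+$. Also $j_t$ tends uniformly to the identity as $t\downarrow0$. Since $W^+$ is open in $K$, the set $Z=W\setminus W^+$ is a Z-set of $W$.

By Lemma 2(i), $K$ is a Hilbert cube. Replacing a sufficiently distant cube coordinate by $0$ or by $1$ gives continuous maps $u_0,u_1:K\to K$ with disjoint images, as close to the identity as we wish. For fixed $t$, we can arrange that both send the compact set $j_t(W)$ into the open set $W^+$. Then $u_0\circ j_t$ and $u_1\circ j_t$ are self-maps of $W$ with disjoint images, and they can be made arbitrarily close to the identity. By Lemma 2(ii), $W$ is a Hilbert cube, so it is homeomorphic to $K$.

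Choose $\beta>\max_{x\in K}\|x\|^2$ and put
$$\widehat K=\{(x,r)\in K\times\mathbb R:\|x\|^2\le r\le\beta\},\qquad \widehat Z=\{(x,\|x\|^2):x\in Z\}.$$
The compact convex set $\widehat K$ is a Hilbert cube by Lemma 2(i). The maps $(x,r)\mapsto(x,(1-t)r+t\beta)$ show that $\widehat Z$ is a Z-set in it. By strict convexity of $\|\cdot\|^2$, all points of $\widehat Z$ are extreme points of $\widehat K$.

By Lemma 2(iii), the homeomorphism $x\mapsto(x,\|x\|^2)$ from $Z$ onto $\widehat Z$ extends to a homeomorphism $h:W\to\widehat K$. If $A$ is intermediate, then $W\setminus A\subseteq Z$ by Lemma 4. So $h(A)$ arises from $\widehat K$ by deleting extreme points, and it is therefore convex. ∎

**Corollary 1.** *Under (LW), the sets $W,E,G,H,S$ are absolute retracts. In particular, $E$ is arcwise connected, whether or not $C$ has a base. If, in addition, no $Q(f)$ is a singleton, then $W$ is homeomorphic to $K$, and one homeomorphism maps all five sets onto convex sets.*

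**Proof.** By Remark 2, $F$ is semistrict and each $Q(f)$ is nonempty. If $Q(f)$ has two distinct points, the strict form of (2) shows that $g(\cdot,f)$ is positive at their midpoint, so $f$ is regular. Apply Theorems 1–3. ∎

Conversely, if $f$ is regular, then $Q(f)$ contains a nonempty relatively open subset of $K$. Hence, under (LW) with $K$ not a point, the Slater condition says exactly that no $Q(f)$ is a singleton.

**Corollary 2.**

(i) *Assume (A1)–(A4), let $F$ be semistrict, and let $\varepsilon>0$. The set of $\varepsilon$-weakly efficient solutions,*
$$\{x\in K:(F(x,K)+\varepsilon e)\cap(-\operatorname{int}C)=\emptyset\},$$
*is homeomorphic to $K$. One homeomorphism maps all five solution sets of $F+\varepsilon e$ onto convex sets.*

(ii) *Among the mappings satisfying (LW), those satisfying the Slater condition form an open and dense set for the uniform Hausdorff distance on $K\times K$.*

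**Proof.** Passing from $F$ to $F+\varepsilon e$ preserves the hypotheses in each part and replaces $g$ by $g+\varepsilon$. By (A4), the new problem satisfies the Slater condition. This gives (i), by Theorems 2 and 3, and the density in (ii).

The Slater condition means that $\min_{f\in\Delta}\max_{x\in K}g(x,f)>0$. This number is a Lipschitz function of $F$, with constant $\sup_{f\in\Delta}\|f\|$. Openness follows. ∎

We close with two examples, in which $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Then $\Delta$ consists of the functionals $f_\tau=\frac12(1+\tau,1-\tau)$ with $|\tau|\le1$. The first example shows that a single nonregular functional can destroy the conclusion of Theorem 2, even under (LW).

**Example 1.** Let $K=\{x:|x|\le2\}$, $p=(1,0)$ and
$$F(x,y)=\Bigl\{\bigl(|y-p|^2-|x-p|^2,\ |y+p|^2-|x+p|^2\bigr)+\tfrac14|x|^2e\Bigr\}.$$
Both components are strictly concave in $x$ and convex in $y$, and $F(x,x)\subseteq C$. So (LW) holds. We have
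$$g(x,f_\tau)=\tfrac14|x|^2-|x-\tau p|^2,$$
and $Q(f_\tau)$ is the closed disc with center $\frac43\tau p$ and radius $\frac23|\tau|$. Only $f_0$ is nonregular.

The set $W$ contains a disc and is disconnected by removing the origin. Thus it is an AR that is not homeomorphic to any convex set. Since $F(2p,p)=\{(0,-4)\}$, we have $2p\in W\setminus E$, so the AR $E$ is not closed.

For $0<\varepsilon<\frac13$, the $\varepsilon$-weakly efficient solution set contains $(\pm\frac43,\frac23)$ but not $(0,\frac23)$. It is therefore not convex, although Theorem 2 makes it a bi-Lipschitz image of a disc.

The second example shows that arcwise connectedness can be lost when the alternative in Theorem 1 fails for a single functional. Related oscillating paths of minimizers of convex functions appear in Bolte and Pauwels [22].

**Example 2.** Let $K=[-1,1]^2$. Define the $C^1$ function $h(u,v)=u^3(v-\sin(1/u))$, with $h(0,v)=0$. We claim that $u^2+h^2/200$ is convex on $K$.

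For $u\ne0$ we have $|h_u|\le7$ and $|hh_{uu}|\le34$. In a direction $(\xi,\zeta)$, put $z=h_u\xi+u^3\zeta$. The second derivative of $h^2$ in this direction is
$$2z^2+2hh_{uu}\xi^2+12u^2\bigl(v-\sin\tfrac1u\bigr)\xi(z-h_u\xi)\ \ge\ 2z^2-24|\xi z|-236\xi^2\ \ge\ -308\xi^2 .$$
So $u^2+h^2/200$ is convex on each of the halves $u\ge0$ and $u\le0$ of $K$. Being $C^1$, it is convex on $K$.

Now let
$$\psi(u,v)=\bigl((u-1)^2,(u+1)^2\bigr)+\tfrac1{200}h(u,v)^2e,\qquad F(x,y)=\{\psi(y)-\psi(x)\}.$$
Then $F$ is concave and satisfies every part of (LW) except strictness. No functional is regular. The set $Q(f_\tau)$ consists of the minimizers of $(u-\tau)^2+h^2/200$, so
$$Q(f_\tau)=\{(\tau,\sin(1/\tau))\}\quad(\tau\neq0),\qquad Q(f_0)=\{0\}\times[-1,1].$$
Hence $W$ is the two-sided topologist's sine curve. By the proof of Lemma 4, each of the five solution sets contains $Q(f_\tau)$ for $|\tau|<1$. None of them is arcwise connected.

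## 4. Conclusions

Under the hypotheses of Li and Wang, all five solution sets of (GVEP), including the efficient solution set, are absolute retracts. Under (A1), (A2), semistrictness and the Slater condition, the weakly efficient solution set is homeomorphic to the feasible set, and the five sets become convex after a common homeomorphism. Example 1 shows that other topological types occur when the Slater condition fails. We have not determined which compact absolute retracts arise as weakly efficient solution sets in that case.
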